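\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ora}{\overrightarrow}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lune}{lune}

\begin{document}
\title{Understanding Conflicting Nodes in Monotonic Proximity Graphs Through Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy search on a Monotonic Relative Neighborhood Graph (MRNG) may stop before it reaches the nearest neighbor of the query. Zhu and Zhang determined exactly which edges of the stopping node can have blocked an edge to a better point. Their proof reduces the problem to a circle and then solves two trigonometric optimization problems. In this paper, we give a short proof of the same equivalence in every dimension. One inversion turns the region blocked by an edge into the lune of that edge, and turns the ball of better points into a halfspace. What remains is to maximize a linear function over a lune, and the maximizer can be written down directly.
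\end{abstract}

\section{Introduction}

In nearest neighbor search, one stores a finite set $S\subseteq\R^d$ so that a point of $S$ close to a query $q\in\R^d$ can be found quickly. Graph-based methods do this by walking along the edges of a sparse graph on $S$, getting closer to $q$ at each step. A basic model for such graphs is the Monotonic Relative Neighborhood Graph (MRNG) of Fu et al.~\cite{nsg}, in which a short edge blocks certain longer edges from the same node. On an MRNG the walk always succeeds if $q\in S$. For other queries, it can stop at a local minimum $v$ even though $S$ contains better points.

Zhu and Zhang~\cite{zz} proposed to continue from $v$ by inspecting the nodes blocked by its edges, which they named \emph{conflicting nodes}. Their main technical result~\cite[Lemma~9]{zz} says that an edge can block a point better than $v$ if and only if its length is below an explicit threshold, which depends on the angle between the edge and the direction of the query. We call this result the \emph{search criterion}. This paper contributes the following:
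\begin{itemize}
\item We prove both directions of the search criterion in every dimension, using one change of variables and the Cauchy--Schwarz inequality. The proof relies on no result of~\cite{zz} and needs no assumption on the graph.
\item We explain the threshold: it is twice the support function of a lune. Its three formulas come from the two spherical caps of the lune and the rim where they meet.
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:mrng} defines MRNG and, for completeness, covers the structural result of~\cite{zz}, one part of which needs a hypothesis on ties. Section~\ref{sec:conflict} states the search criterion and describes the idea of our argument. The full proof is in Appendix~\ref{app:main}, which can be read on its own.

\textbf{Notations.} We write $\ip{x}{y}$ for the inner product on $\R^d$, $|x|$ for the norm, and $\delta(x,y)=|x-y|$. The ball $B_r(x)=\{y:\delta(x,y)<r\}$ is open, and so is
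\[
\lune(x,y)=\{z\in\R^d:\ \delta(x,z)<\delta(x,y)\text{ and }\delta(y,z)<\delta(x,y)\}.
\]
A directed graph $G$ has edge set $E(G)$. If $\ora{vu}\in E(G)$, then $u$ is a \emph{neighbor} of $v$, and $G\backslash\ora{vu}$ is $G$ with this edge removed.

\section{Related Work}\label{sec:related}

Monotonic graphs go back to Dearholt et al.~\cite{msnet}. Fu et al.~\cite{nsg} defined MRNG and proved that it is monotonic. The work closest to ours is that of Zhu and Zhang~\cite{zz}: conflicting nodes, the search criterion and its use in search are all due to them, and theirs is the only earlier proof of the criterion that we know of. Queries outside $S$ can also be handled by changing the rule that blocks edges, as in the $\delta$-EMG of Xiang et al.~\cite{emg}. That approach gives an approximation guarantee on a different graph.

Our tools are classical. Inversion sends spheres through its center to hyperplanes. Brown~\cite{brown} used this to obtain Voronoi diagrams from convex hulls, and Eppstein~\cite{eppstein} used inversion about a data point to find its Voronoi neighbors in nearest neighbor classification. The links between inversion, balls through the origin and support functions also underlie the theory of flowers in convex geometry; see Milman and Rotem~\cite{flowers}. Our treatment of the rim of the lune is the standard fact that the outer normals at a boundary point form a convex cone~\cite{schneider}. What we add is the observation that inversion carries the region blocked by an MRNG edge onto the lune of that same edge, and the resulting proof.

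\section{Monotonicity and the Structure of MRNG}\label{sec:mrng}

We first fix the graph model, following~\cite{nsg,zz}. Throughout, $S\subseteq\R^d$ is finite and graphs have no loops.

\begin{definition}
A directed graph on $S$ is monotonic if, for all $x,y\in S$, it has a path from $x$ to $y$ along which the distance to $y$ strictly decreases. It is edge-minimal if it loses this property whenever one edge is removed.
\end{definition}

\begin{definition}\label{def:mrng}
A directed graph on $S$ is an MRNG if, for all distinct $x,y\in S$, the edge $\ora{xy}$ is present exactly when no neighbor of $x$ lies in $\lune(x,y)$.
\end{definition}

The next lemma corresponds to~\cite[Lemma~4]{zz}. Its proof, in Appendix~\ref{app:mrng}, is essentially the one given there, and we claim no novelty for it.

\begin{lemma}\label{lem:mrng}
There is exactly one MRNG on $S$, and it is monotonic. It is edge-minimal if no node has two outgoing edges of equal length.
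\end{lemma}

Edge-minimality is asserted in~\cite{zz} with no condition on ties, but under Definition~\ref{def:mrng} it can then fail. Take $x=(0,0)$, $y=(2,1)$ and $z=(2,-1)$. None of these points lies in the lune of the other two, so their MRNG is the complete directed graph. It stays monotonic without $\ora{xy}$, because the distances to $y$ along the path $x,z,y$ are $\sqrt5>2>0$. Ties have no effect on the search criterion.

\section{Conflicting Nodes: The Search Criterion Through Inversion}\label{sec:conflict}

Suppose that the walk toward $q$ stops at $v$ and misses a better node $w$. Then $\ora{vw}$ is not an edge, so some edge of $v$ has blocked it. The following terms from~\cite{zz} describe this situation.

\begin{definition}
Let $G$ be the MRNG on $S$. A node $v$ is a local minimum for $q\in\R^d$ if no neighbor of $v$ is strictly closer to $q$ than $v$ is. The set of conflicting nodes of an edge $\ora{vu}$ is $C(\ora{vu})=\{w\in S: u\in\lune(v,w)\}$.
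\end{definition}

The search criterion identifies the edges that could be responsible.

\begin{theorem}[Search criterion; {\cite[Lemma~9]{zz}}]\label{thm:main}
Let $v,u,q\in\R^d$ with $u\ne v$ and $q\ne v$. Put $r=\delta(v,q)$ and $\theta=\angle qvu\in[0,\pi]$. A point $w\in B_r(q)$ with $u\in\lune(v,w)$ exists if and only if $\delta(v,u)<r f(\theta)$, where
\[
f(\theta)=
\begin{cases}
2, & 0\le\theta\le\pi/3,\\
2\cos(\theta-\pi/3), & \pi/3<\theta\le 2\pi/3,\\
2(1+\cos\theta), & 2\pi/3<\theta\le\pi.
\end{cases}
\]
\end{theorem}

The statement in~\cite{zz} is the case in which $v$ is a local minimum of an MRNG and $u$ is one of its neighbors. If $q=v$, the ball is empty and $r=0$, so both conditions fail whatever value is assigned to $\theta$.

The difficulty is that the unknown point $w$ is an endpoint of the lune, and the set of $w$ with $u\in\lune(v,w)$ is in general not convex. Let $x$ be the image of $w$ under inversion in the sphere centered at $v$ and passing through $u$. The triangles $vuw$ and $vxu$ are similar, so $vw$ is strictly the longest side of the first exactly when $vu$ is strictly the longest side of the second. In other words,
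\[
u\in\lune(v,w)\iff x\in\lune(v,u).
\]
The lune on the right is a fixed convex set. Moreover, $v$ lies on the boundary of $B_r(q)$, so this ball becomes a halfspace with normal $q-v$. We therefore only need to know how far the lune extends in the direction $q-v$, which is shown in Figure~\ref{fig:lune}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.1,>=latex]
\fill[gray!30] (0.5,0.866) -- ++(60:0.45) arc (60:120:0.45) -- cycle;
\draw[thick,fill=gray!10] (0.5,-0.866) arc (-60:60:1) arc (120:240:1) -- cycle;
\draw[dashed] (0,0) -- (0.5,0.866) -- (1,0) -- cycle;
\draw[->] (0.5,0.866) -- ++(60:0.45);
\draw[->] (0.5,0.866) -- ++(120:0.45);
\draw[->] (25:1) -- (25:1.35) node[right] {$\theta\le\pi/3$};
\draw[->] (0.094,0.423) -- ++(155:0.35) node[left] {$\theta\ge2\pi/3$};
\node[above] at (0.5,1.32) {$\pi/3<\theta<2\pi/3$};
\fill (0,0) circle (0.6pt) node[left] {$v$};
\fill (1,0) circle (0.6pt) node[right] {$u$};
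\fill (0.5,0.866) circle (0.6pt);
\node at (0.66,0.9) {$p$};
\end{tikzpicture}
\caption{In a direction at angle $\theta$ to $\protect\ora{vu}$, the farthest point of the closed lune lies on the right cap, at the rim point $p$, or on the left cap.}
\label{fig:lune}
\end{figure}

For comparison, the proof in~\cite{zz} uses three auxiliary lemmas and a claim. It moves $w$ to a circle in a plane through $v,u,q$, splits according to the unknown angle $\angle wvu$, and optimizes over that angle in each branch, one of which has three further subcases. Finally it compares the two optima. After inversion, there is no need to move $w$ into a plane, no angle to optimize over, and nothing to compare. The only cases are the three in the definition of $f$.

The consequence for search drawn in~\cite{zz} follows at once; see Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:search}
Let $v$ be a local minimum for $q$ in the MRNG on $S$, with $r=\delta(v,q)>0$. Then $S\cap B_r(q)$ is covered by the sets $C(\ora{vu})$ over the neighbors $u$ of $v$ with $\delta(v,u)<rf(\angle qvu)$, and it is disjoint from $C(\ora{vu})$ for every other neighbor $u$.
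\end{corollary}

\section{Conclusion}

We gave a short proof of the search criterion of Zhu and Zhang. After an inversion centered at the local minimum, the criterion just says when a halfspace meets a lune, and the threshold is read off from the extreme point of the lune. The practical question raised in~\cite{zz}, of how to store and scan conflicting nodes efficiently, is not addressed by our argument.

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mrng}}\label{app:mrng}

\begin{proof}
Every point of $\lune(x,y)$ is strictly closer to $x$ than $y$ is. Hence Definition~\ref{def:mrng} decides each edge from strictly shorter ones, and recursion on length yields exactly one graph $G$. For distinct $x,y\in S$, either $y$ or a point of $\lune(x,y)$ is a neighbor of $x$. In both cases we can step strictly closer to $y$. Since $S$ is finite, repeating this reaches $y$, so $G$ is monotonic.

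Suppose that $\ora{xy}\in E(G)$ and that $G\backslash\ora{xy}$ is monotonic. Then $x$ has a neighbor $z\ne y$ with $\delta(z,y)<\delta(x,y)$. If $\delta(x,z)<\delta(x,y)$, then $z\in\lune(x,y)$. If $\delta(x,z)>\delta(x,y)$, then $y\in\lune(x,z)$. Neither is possible, as $\ora{xy}$ and $\ora{xz}$ are both edges of $G$. So these two edges have equal length.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Translate and scale so that $v=0$ and $|u|=1$. Write $q=re$, where $|e|=1$ and $\ip{u}{e}=\cos\theta$. Let
\[
K=\{x\in\R^d:\ |x|\le1,\ |x-u|\le1\}.
\]
This is the closure of $\lune(0,u)$, since moving any point of $K$ slightly toward $u/2$ makes both inequalities strict.

\medskip
\textbf{Step 1: Invert.} The map $w\mapsto x=w/|w|^2$ is a bijection of $\R^d\setminus\{0\}$, and $0$ lies in neither $B_r(q)$ nor $\lune(0,u)$. Expanding the squares gives
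\[
|x|^2=\frac{1}{|w|^2},\qquad
|x-u|^2=\frac{|w-u|^2}{|w|^2},\qquad
2\ip{x}{q}-1=\frac{r^2-|w-q|^2}{|w|^2}.
\]
By the first two identities, $u\in\lune(0,w)$ if and only if $x\in\lune(0,u)$. By the third, $w\in B_r(q)$ if and only if $2\ip{x}{q}>1$. An open halfspace meets a set exactly when it meets its closure. So the required $w$ exists if and only if
\[
1<2rM,\qquad\text{where } M=\max_{x\in K}\ip{x}{e}.
\]
It remains to show that $2M=f(\theta)$.

\medskip
\textbf{Step 2: Maximize.} Let $c\in\{0,u\}$ and let $n$ be a unit vector. By Cauchy--Schwarz, $\ip{x-c}{n}\le1$ for all $x\in K$. Therefore
\begin{equation}\label{eq:max}
\text{if } c+n\in K,\text{ then } c+n \text{ maximizes } \ip{\cdot}{n}\text{ over }K.
\end{equation}

\textbf{Case 1: $\theta\le\pi/3$.} Here $|e-u|^2=2-2\cos\theta\le1$, so $e\in K$. By~\eqref{eq:max}, $M=\ip{e}{e}=1$.

\smallskip
\textbf{Case 2: $\pi/3<\theta\le2\pi/3$.} In the plane spanned by $u$ and $e$, measure angles from $u$ toward $e$, and let $p$ be the unit vector at angle $\pi/3$. Then $p-u$ is the unit vector at angle $2\pi/3$, so $p\in K$. By~\eqref{eq:max} with $c=0$ and with $c=u$, the point $p$ maximizes both $\ip{\cdot}{p}$ and $\ip{\cdot}{p-u}$ over all of $K$. As $\theta$ lies between the two angles, $e$ is a nonnegative combination of $p$ and $p-u$. Hence $p$ also maximizes $\ip{\cdot}{e}$, and $M=\ip{p}{e}=\cos(\theta-\pi/3)$.

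\smallskip
\textbf{Case 3: $\theta>2\pi/3$.} Here $|u+e|^2=2+2\cos\theta\le1$, so $u+e\in K$. By~\eqref{eq:max}, $M=\ip{u+e}{e}=1+\cos\theta$.

\smallskip
In each case $2M=f(\theta)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:search}}\label{app:cor}

\begin{proof}
Let $w\in S\cap B_r(q)$. Then $w\ne v$, and $w$ is not a neighbor of the local minimum $v$. By Definition~\ref{def:mrng}, $w\in C(\ora{vu})$ for at least one neighbor $u$ of $v$. By Theorem~\ref{thm:main}, every such $u$ satisfies $\delta(v,u)<rf(\angle qvu)$.
\end{proof}

\end{document}
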